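# Minimizing the second largest eigenvalue by semidefinite programming, with applications to Rayleigh quotients with symmetric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prajapati and Sharma bound the Rayleigh quotient of a Hermitian matrix under constraints $v^TS_jv=0$ by the infimum of the second largest eigenvalue of a parameter-dependent matrix. We show that this nonconvex minimization has an exact semidefinite reformulation for any number of constraints. For rational data, the infimum and a near-optimal parameter can be computed to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The same holds for any Hermitian $2\times2$ block matrix whose diagonal blocks are fixed, of order at least two, and whose off-diagonal block ranges over a complex linear space. For the third or any later fixed eigenvalue, such an algorithm would imply P = NP. For symmetric constraints, we also prove that replacing the scalar parameters by matrices never improves the bound.

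**Keywords:** eigenvalue optimization, Rayleigh quotient, symmetric constraints, semidefinite programming, hidden convexity

## 1 Introduction

Given a Hermitian $H\in\mathbb C^{n,n}$, $n\ge2$, and complex symmetric $S_0,\dots,S_k\in\mathbb C^{n,n}$, put
$$
m(H,S_0,\dots,S_k):=\sup\{v^*Hv:\ \|v\|=1,\ v^TS_jv=0\ \text{ for } j=0,\dots,k\}. \tag{1.1}
$$
This quantity governs skew-symmetric $\mu$-values [7] and the eigenvalue backward errors of several classes of structured matrix polynomials [3, 13]. For one constraint, Karow [7, Theorem 6.3] proved that
$$
m(H,S_0)=\inf_{t\ge0}\lambda_2\begin{bmatrix}H&t\overline{S_0}\\ tS_0&\overline H\end{bmatrix}, \tag{1.2}
$$
where $\lambda_r$ is the $r$th largest eigenvalue. Related one-parameter formulas appear in [1]. For several constraints, Prajapati and Sharma [12] obtained
$$
m(H,S_0,\dots,S_k)\le\inf_{t\in\mathbb C^{k+1}}\lambda_2\begin{bmatrix}H&\overline{S(t)}\\ S(t)&\overline H\end{bmatrix},\qquad S(t):=\sum_jt_jS_j. \tag{1.3}
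$$
They proved equality when the infimum is attained at some $t\ne0$ where it is a simple eigenvalue [12, Lemma 3.4]. (They take $t_k$ real, which a change of phase always permits.)

The function in (1.3) is even in $t$, so it is not convex unless $t=0$ is a minimizer. In [12] it is minimized by a multistart heuristic. General global methods for eigenvalue optimization exist [10], but to our knowledge none is known to solve (1.3) in time polynomial in $k$. Moreover, (1.1) itself is NP-hard (Remark 3.9). This leads to the question of this paper:

> *Can the bound (1.3) be computed in polynomial time when the number of constraints is part of the input?*

The answer is yes, and symmetry is not needed for it. A second question is suggested by [12, Section 5.1], where (1.3) beats, in experiments, a bound from [13] that uses a much larger matrix. Can a larger matrix built from the same blocks ever do better?

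We lift $tt^*$ to a positive semidefinite matrix, as in Shor's relaxation [14], and use a dual certificate to prove that the solution has rank one. These techniques are standard. The new ingredient is Lemma 3.2, which makes the certificate available for all data. The matrices that we search for are complex analogues of Lorentz-positive maps [8]. The real Lorentz-positive maps form a convex cone, which has a semidefinite description due to Hildebrand [6]. Our proofs do not use that description.

### 1.1 Contribution and outline of the paper

Section 2 fixes the notation and collects the tools.

Section 3 treats a general off-diagonal block. At every level in the nontrivial range (2.2), a semidefinite program decides whether $\lambda_2$ can be brought down to that level. When it can, the program has a unique solution, of rank one (Theorem 3.4). This gives a polynomial-time algorithm for rational data, with no rank, simplicity or attainment hypothesis (Theorem 3.7). For each fixed $r\geq3$, the same task for $\lambda_r$ is NP-hard (Theorem 3.8).

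In Section 4 we apply these results to (1.3) and show that matrix-valued parameters cannot lower it (Theorem 4.3). Section 5 contains two exact examples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the trace norm, and $\succeq$ for the semidefinite order. A Hermitian matrix is *Lorentzian* if it is invertible and has exactly one positive eigenvalue.

Let $H_1,H_2$ be Hermitian of orders $n_1,n_2\ge2$, and let $M_0,\dots,M_k\in\mathbb C^{n_2,n_1}$. For $t\in\mathbb C^{k+1}$, define
$$
M(t):=\sum_jt_jM_j,\quad F(t):=\begin{bmatrix}H_1&M(t)^*\\ M(t)&H_2\end{bmatrix},\quad \psi(t):=\lambda_2(F(t)),\quad \widehat\lambda:=\inf_t\psi(t). \tag{2.1}
$$
The *symmetric case* is $H_1=H$, $H_2=\overline H$, $M_j=S_j$. There $\widehat\lambda$ is the bound (1.3).

Put $\alpha:=\max\{\lambda_2(H_1),\lambda_2(H_2)\}$ and $\beta:=\min\{\lambda_1(H_1),\lambda_1(H_2)\}$. Interlacing gives
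$$
\alpha\le\widehat\lambda\le\psi(0)=\max\{\alpha,\beta\}.
$$
So $t=0$ is optimal if $\alpha\ge\beta$, and it suffices to study levels
$$
\alpha<\gamma<\beta. \tag{2.2}
$$
At such a level, $J_1:=H_1-\gamma I$ and $J_2:=H_2-\gamma I$ are Lorentzian.

We use two standard results. The first is the Fritz John condition for semidefinite constraints.

**Lemma 2.1** ([2, Section 5.3]). *Let $f$ be a real-valued and $G$ a Hermitian-valued $C^1$ function on $\mathbb R^N$. If $t$ minimizes $f$ subject to $G\preceq0$, then there are $\mu\ge0$ and $X\succeq0$, not both zero, such that $G(t)X=0$ and $t$ is a stationary point of $\mu f+\operatorname{tr}(GX)$.*

The second is [4, Theorem 1.1], which goes back to [5]. We state it for linear matrix inequalities; slack variables and the real representation of Hermitian matrices convert these to the form used there.

**Theorem 2.2.** *Let $\mathcal K\subset\mathbb R^N$ be defined by linear matrix inequalities with rational data. Suppose we are given two concentric balls with rational centre and positive rational radii, one inside $\mathcal K$ and one containing it. Given a rational linear objective and a rational $\varepsilon>0$, one can find a rational point of $\mathcal K$ whose value is within $\varepsilon$ of the minimum, in time polynomial in the bit size of all these data.*

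We also need an indefinite form of Bessel's inequality.

**Lemma 2.3.** *Let $J$ be Lorentzian and let $x_1,\dots,x_r$ satisfy $x_a^*Jx_b=d_a\delta_{ab}$, where $d_1\ge\dots\ge d_r$ and $\sum_ad_a>0$. Then $d_1>0$ and*
$$
d_1J^{-1}\preceq x_1x_1^*-\sum_{a\ge2}x_ax_a^*.
$$

*Proof.* Clearly $d_1>0$. Hence $-J$ defines an inner product on $\mathcal W:=\{w:x_1^*Jw=0\}$. The vectors $x_2,\dots,x_r$ lie in $\mathcal W$ and are orthogonal for this inner product. Their squared lengths $-d_a$ are at most $d_1$, because $\sum_a d_a>0$.

Write an arbitrary vector as $u=J(\zeta x_1+w)$ with $w\in\mathcal W$. Then $x_1^*u=\zeta d_1$, and $x_a^*u=x_a^*Jw$ for $a\ge2$. Bessel's inequality in $\mathcal W$ gives
$$
d_1u^*J^{-1}u=|x_1^*u|^2+d_1w^*Jw\le|x_1^*u|^2-\sum_{a\ge2}|x_a^*u|^2. \qquad\square
$$

## 3 Minimizing the second largest eigenvalue

### 3.1 An exact semidefinite reformulation

For $\gamma$ as in (2.2) and a Hermitian matrix $P=[P_{jl}]_{j,l=0}^k$, define
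$$
A_\gamma(P):=\sum_{j,l}P_{jl}\,M_l^*J_2^{-1}M_j-J_1,\qquad B_\gamma(P):=\sum_{j,l}P_{jl}\,M_jJ_1^{-1}M_l^*-J_2,
$$
and the convex set
$$
\mathcal C_\gamma:=\{P\succeq0:\ A_\gamma(P)\succeq0,\ B_\gamma(P)\succeq0\}.
$$

**Lemma 3.1.** *The conditions $\psi(t)\le\gamma$, $A_\gamma(tt^*)\succeq0$ and $B_\gamma(tt^*)\succeq0$ are equivalent. If $P\succeq0$ and $\alpha<\gamma<\gamma+\delta<\beta$, then*
$$
A_{\gamma+\delta}(P)\succeq A_\gamma(P)+\delta I,\qquad B_{\gamma+\delta}(P)\succeq B_\gamma(P)+\delta I. \tag{3.1}
$$

*Proof.* By Schur complements, $F(t)-\gamma I$ is congruent to $J_2\oplus(-A_\gamma(tt^*))$ and to $J_1\oplus(-B_\gamma(tt^*))$. Each of $J_1,J_2$ has exactly one positive eigenvalue, which proves the equivalence. For (3.1), write $P$ as a sum of matrices $ss^*$ and note that $(H_1-\gamma I)^{-1}$ and $(H_2-\gamma I)^{-1}$ increase with $\gamma$ on $(\alpha,\beta)$. $\square$

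The two inequalities in $\mathcal C_\gamma$ are thus equivalent at rank one. At higher rank both are needed (Example 5.1), because of the following cancellation.

**Lemma 3.2.** *Suppose that $x_a^*J_1x_b=y_a^*J_2y_b=d_a\delta_{ab}$ for $1\le a,b\le r$, where $d_1\ge\dots\ge d_r$ and $\sum_a d_a>0$. Then the Hermitian form*
$$
h(N):=\frac12\sum_a\left(x_a^*N^*J_2^{-1}Nx_a+y_a^*NJ_1^{-1}N^*y_a\right),\qquad N\in\mathbb C^{n_2,n_1},
$$
*satisfies $h(N)\le|y_1^*Nx_1|^2/d_1$.*

*Proof.* Let $\sigma_1=1$ and $\sigma_a=-1$ for $a\ge2$. Applying Lemma 2.3 to $J_2$ and to $J_1$ gives
$$
2d_1h(N)\le\sum_{a,b}(\sigma_a+\sigma_b)\,|y_a^*Nx_b|^2 .
$$
The coefficient $\sigma_a+\sigma_b$ equals $2$ for $a=b=1$ and is nonpositive otherwise. $\square$

The optimality conditions supply vectors of this kind.

**Lemma 3.3.** *Let $t$ have least norm among the points with $\psi\le\gamma$, and put $M:=M(t)$. Then there are $\mu\ge0$, $r\geq1$, nonzero vectors $x_1,\dots,x_r$, and vectors $y_1,\dots,y_r$ such that*
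$$
Mx_a=J_2y_a,\qquad M^*y_a=J_1x_a,\qquad \sum_ay_a^*M_jx_a=\mu\overline{t_j}\quad(j=0,\dots,k), \tag{3.2}
$$
$$
x_a^*J_1x_b=y_a^*J_2y_b=d_a\delta_{ab},\qquad d_1\ge\dots\ge d_r,\qquad \sum_ad_a=\mu\|t\|^2. \tag{3.3}
$$
*If the $M_j$ span $\mathbb C^{n_2,n_1}$, then $\mu>0$.*

*Proof.* Since $\psi(0)=\beta>\gamma$, we have $t\neq0$. Apply Lemma 2.1 with $f(s)=\|s\|^2$ and $G(s)=J_1-M(s)^*J_2^{-1}M(s)$. It gives $G(t)X=0$ and, on taking the Wirtinger derivative in $s_j$,
$$
\operatorname{tr}(M^*J_2^{-1}M_jX)=\mu\overline{t_j}.
$$
If $X=0$, then $\mu>0$ and $t=0$, which is impossible.

Factor $X=VV^*$ with $V=[x_1,\dots,x_r]$ of full column rank. After multiplying $V$ on the right by a unitary matrix, $V^*J_1V$ is diagonal with nonincreasing entries $d_a$. Put $y_a:=J_2^{-1}Mx_a$. Then (3.2) holds, its second equation being $G(t)x_a=0$. It follows that
$$
y_a^*J_2y_b=y_a^*Mx_b=x_a^*J_1x_b.
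$$
Multiplying the third equation of (3.2) by $t_j$ and summing over $j$ completes (3.3).

Finally, $Z:=\sum_ax_ay_a^*$ satisfies $ZM=XJ_1\ne0$ and $\operatorname{tr}(M_jZ)=\mu\overline{t_j}$. If the $M_j$ span all matrices, these traces cannot all vanish. $\square$

We can now prove the main result.

**Theorem 3.4.** *Let $\alpha<\gamma<\beta$. For every $P\in\mathcal C_\gamma$ there is $t\in\mathbb C^{k+1}$ with*
$$
\psi(t)\le\gamma\qquad\text{and}\qquad\|t\|^2\le\lambda_1(P). \tag{3.4}
$$
*Moreover, the following statements hold.*

1. *There is $t$ with $\psi(t)\le\gamma$ if and only if $\mathcal C_\gamma\ne\emptyset$. Hence*
$$
\widehat\lambda=\inf\big(\{\gamma\in(\alpha,\beta):\mathcal C_\gamma\ne\emptyset\}\cup\{\beta\}\big). \tag{3.5}
$$
2. *If $\mathcal C_\gamma\ne\emptyset$, the semidefinite program*
$$
\tau:=\min\{\operatorname{tr}P:\ P\in\mathcal C_\gamma\} \tag{3.6}
$$
*has a unique solution. It equals $tt^*$, where $t$ is a point of least norm with $\psi(t)\le\gamma$.*
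3. *Every $P\in\mathcal C_\gamma$ satisfies $\sum_{j\ge2}\lambda_j(P)\le\operatorname{tr}P-\tau$.*

*Proof.* Assume first that the $M_j$ span $\mathbb C^{n_2,n_1}$. Let $u_1,u_2$ be unit eigenvectors for the positive eigenvalues $\nu_1,\nu_2$ of $J_1,J_2$. The matrix
$$
N:=\sqrt{\nu_1\nu_2}\,u_2u_1^* \tag{3.7}
$$
satisfies $N^*J_2^{-1}N=\nu_1u_1u_1^*\succeq J_1$. By Lemma 3.1, the closed set $\{\psi\le\gamma\}$ is nonempty. Choose $t$ of least norm in it, and take $\mu>0$, $x_a$, $y_a$ from Lemma 3.3.

Define a Hermitian matrix $Q$ by $s^*Qs=h(M(s))$, with $h$ as in Lemma 3.2. By that lemma, $Q$ has at most one positive eigenvalue. Polarization and (3.2) give, for all $s$,
$$
t^*Qs=\frac12\sum_a\left(x_a^*M^*J_2^{-1}M(s)x_a+y_a^*M(s)J_1^{-1}M^*y_a\right)=\sum_ay_a^*M(s)x_a=\mu\,t^*s .
$$
Thus $Qt=\mu t$. So $\mu$ is the only positive eigenvalue of $Q$, and $Q\preceq\mu\,tt^*/\|t\|^2$. For $P\in\mathcal C_\gamma$ we obtain
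$$
\begin{aligned}
\mu\lambda_1(P)\ge\operatorname{tr}(QP)&=\frac12\sum_a\Big(x_a^*(A_\gamma(P)+J_1)x_a+y_a^*(B_\gamma(P)+J_2)y_a\Big)\\
&\ge\sum_ad_a=\mu\|t\|^2 .
\end{aligned}
$$
This proves (3.4) in the spanning case.

In general, append to $M_0,\dots,M_k$ a fixed basis of $\mathbb C^{n_2,n_1}$ multiplied by $\varepsilon>0$, and pad $P$ with zeros. The first part gives a coefficient vector of squared norm at most $\lambda_1(P)$ at which the second eigenvalue is at most $\gamma$. Let $\varepsilon\to0$ along a sequence on which these vectors converge. The contribution of the appended matrices tends to zero, and (3.4) follows by continuity.

Statement 1 now follows from Lemma 3.1. If $t$ has least norm in $\{\psi\le\gamma\}$, then $tt^*\in\mathcal C_\gamma$, and every $P\in\mathcal C_\gamma$ satisfies
$$
\operatorname{tr}P\ge\lambda_1(P)\ge\|t\|^2.
$$
Hence $\tau=\|t\|^2$, statement 3 holds, and every solution of (3.6) has rank one. The midpoint of two solutions is again a solution. So any two solutions are proportional, and they are equal because their traces agree. $\square$

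**Remark 3.5.** If all the data are real, $\mathcal C_\gamma$ is invariant under complex conjugation. The unique solution of (3.6) is then real, so $t$ is real up to a phase. For real data, therefore, real parameters already give the infimum $\widehat\lambda$.

### 3.2 A polynomial-time algorithm

We have not assumed that the infimum is attained. The next lemma shows that large parameters gain little.

**Lemma 3.6.** *Let $\|H_1\|,\|H_2\|\le1$ and $\delta>0$. For every $t$ there is $\theta\in[0,1]$ with $\|M(\theta t)\|\le2+2/\delta$ and $\psi(\theta t)\le\psi(t)+\delta$.*

*Proof.* We may assume that $\sigma:=\|M(t)\|>2+2/\delta$ and $\psi(t)\le1$; otherwise $\theta=1$ or $\theta=0$ works. Choose unit vectors with $M(t)x=\sigma y$ and $M(t)^*y=\sigma x$. The vectors $w_\pm:=(x,\pm y)/\sqrt2$ are eigenvectors of $F(t)-F(0)$ for the eigenvalues $\pm\sigma$. Their orthogonal complement is $\mathcal W:=x^\perp\oplus y^\perp$.

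For real $\theta$, let $g(\theta)$ be the maximum of the Rayleigh quotient of $F(\theta t)$ on $\mathcal W$. The function $g$ is convex. It is also even, because $\operatorname{diag}(I,-I)$ preserves $\mathcal W$. Thus $-1\le g(\theta)\le g(1)$ for $\theta\in[0,1]$.

For $w\in\mathcal W$, the cross term between $\zeta w_\pm$ and $w$ in the quadratic form of $F(\theta t)$ comes only from $F(0)$. Its modulus is at most
$$
2|\zeta|\,\|w\|\le\frac2\delta|\zeta|^2+\frac\delta2\|w\|^2 .
$$
Apply the Courant–Fischer principle to the plane spanned by $w_+$ and a maximizer for $g(1)$. It gives
$$
\psi(t)\ge\min\{\sigma-1-2/\delta,\ g(1)-\delta/2\}.
$$
The first entry exceeds $1$, so $g(1)\le\psi(t)+\delta/2$. Now choose $\theta$ with $\theta\sigma=2+2/\delta$, and apply the principle to the hyperplane $w_+^\perp$:
$$
\psi(\theta t)\le\max\{1-\theta\sigma+2/\delta,\ g(\theta)+\delta/2\}=g(\theta)+\delta/2\le\psi(t)+\delta. \qquad\square
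$$

**Theorem 3.7.** *Given $H_1,H_2,M_0,\dots,M_k$ with entries in $\mathbb Q+i\mathbb Q$ and a rational $\varepsilon\in(0,1)$, one can compute $t\in(\mathbb Q+i\mathbb Q)^{k+1}$ with $\psi(t)\le\widehat\lambda+\varepsilon$. The number of bit operations is polynomial in the size of the matrices' encoding and $\log(1/\varepsilon)$.*

*Proof.* By rescaling the data and $\varepsilon$, and discarding dependent $M_j$, we may assume that $\|H_1\|,\|H_2\|\le1$, that the $M_j$ are linearly independent, and that $\sum_j\|M_j\|^2\le1$. Then $\|M(t)\|\le\|t\|$, so $\psi$ is $1$-Lipschitz. Take a power of two $\delta\in(\varepsilon/14,\varepsilon/7]$.

The Gram matrix of the $M_j$ has a least eigenvalue whose reciprocal is at most exponential in the input size. Lemma 3.6 therefore gives an integer $R\ge1$ of polynomial bit size with
$$
\min_{\|t\|\le R}\psi(t)\le\widehat\lambda+\delta.
$$
All levels used below lie in $[\alpha+\delta,\beta-\delta]$. There $J_1,J_2$ have norm at most $2$ and their inverses have norm at most $1/\delta$. Hence, for Hermitian $E$,
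$$
\|A_\gamma(P+E)-A_\gamma(P)\|\le\|E\|_1/\delta, \tag{3.8}
$$
and likewise for $B_\gamma$. Put $\eta:=\delta^2/(4k+4)$. Balls of matrices are taken in the Frobenius norm.

*Step 1: the interval.* Compute rationals $\gamma_-\in[\alpha+\delta,\alpha+2\delta]$ and $\gamma_+\in[\beta-5\delta,\beta-4\delta]$. If $\gamma_->\gamma_+$, return $t=0$, since then $\psi(0)\le\alpha+7\delta$.

*Step 2: bisection.* To test a level $\gamma\in[\gamma_-,\gamma_+]$, minimize $\theta$ subject to
$$
P\succeq0,\quad\operatorname{tr}P\le R^2,\quad0\le\theta\le4,\quad A_\gamma(P)+\theta I\succeq0,\quad B_\gamma(P)+\theta I\succeq0 .
$$
The feasible set has diameter $O(R^2)$ and, by (3.8), contains the ball of radius $\eta$ about $(\eta I,3)$. Use Theorem 2.2 to find a feasible point that is optimal to within $\delta$. Accept $\gamma$ if this point has $\theta\le\delta$.

At a rejected level the optimum is positive. By Lemma 3.1, no $t$ with $\|t\|\le R$ then has $\psi(t)\le\gamma$, and so $\gamma<\widehat\lambda+\delta$. If $\gamma_+$ is rejected, return $t=0$, since $\psi(0)=\beta<\widehat\lambda+6\delta$.

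Otherwise, bisection finds an accepted level $\gamma$ that either equals $\gamma_-$ or lies within $\delta$ of a rejected level. In both cases $\gamma\le\widehat\lambda+2\delta$. Let $P_0$ be the matrix found at this level.

*Step 3: trace minimization.* Put $\gamma':=\gamma+2\delta$. By (3.1), both $A_{\gamma'}(P_0)$ and $B_{\gamma'}(P_0)$ are at least $\delta I$. By (3.8), the set $\{P\in\mathcal C_{\gamma'}:\operatorname{tr}P\le R^2+1\}$ contains the ball of radius $\eta$ about $P_0+\eta I$. Minimize the trace over this set to within $\delta^2/(k+1)$, and call the result $P$. Theorem 3.4(3) gives
$$
\sum_{j\ge2}\lambda_j(P)\le\frac{\delta^2}{k+1}.
$$

*Step 4: extracting $t$.* We have $P\neq0$, since $0\notin\mathcal C_{\gamma'}$. Let $P_{ll}$ be its largest diagonal entry, and put $t:=Pe_l/\sqrt{P_{ll}}$ and $E:=P-tt^*\succeq0$. The $2\times2$ principal minors of $P$ are nonnegative and sum to $\sum_{a<b}\lambda_a(P)\lambda_b(P)$. Therefore
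$$
P_{ll}\operatorname{tr}E=\sum_j\left(P_{ll}P_{jj}-|P_{jl}|^2\right)\le\operatorname{tr}P\sum_{j\ge2}\lambda_j(P)\le P_{ll}\,\delta^2 .
$$
By (3.8), $A_{\gamma'}(tt^*)\succeq-\delta I$. Lemma 3.1 now gives $\psi(t)\le\gamma'+\delta\le\widehat\lambda+5\delta$. Return a rational vector within $\delta$ of $t$.

The algorithm solves $O(\log(2/\varepsilon))$ semidefinite programs of polynomial bit size, where $\varepsilon$ is the rescaled accuracy. $\square$

### 3.3 The later eigenvalues

Minimizing $\lambda_1(F(t))$ is trivial, since $t=0$ is optimal. We now show that Theorem 3.7 cannot be extended beyond $\lambda_2$ unless P = NP. The use of geometrically growing weights to linearize a square follows Pardalos and Vavasis [11] and Matsui [9].

**Theorem 3.8.** *Fix $r\ge3$. It is NP-hard to compute $\inf_t\lambda_r(F(t))$ to within a given rational $\varepsilon$ written in binary. This holds even in the symmetric case with diagonal $H,S_0,\dots,S_k$ having entries in $\mathbb Q+i\mathbb Q$.*

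*Proof.* Let $f_1,f_2,\ell_1,\dots,\ell_N$ be linear forms with rational coefficients, where the $\ell_a$ vanish simultaneously only at $0$. Put $z_\pm:=f_1\pm if_2$ and
$$
\nu(t):=\max_a|\ell_a(t)|,\qquad \rho:=\max\{|z_+(t)|:\ t\text{ real},\ \nu(t)\le1\}.
$$
Take $H=I_{r-1}\oplus(-I_N)$ and
$$
S(t)=\operatorname{diag}(z_+,\dots,z_+,z_-,\ell_1,\dots,\ell_N),
$$
with $z_+$ repeated $r-2$ times. We first show that
$$
\inf_t\lambda_r(F(t))=\frac{1-\rho}{1+\rho}. \tag{3.9}
$$

Each of the first $r-1$ diagonal entries $z$ of $S(t)$ contributes the eigenvalues $1\pm|z|$ to $F(t)$. The other eigenvalues are $-1\pm|\ell_a|$. With $\sigma(t):=\min\{|z_+(t)|,|z_-(t)|\}$, it follows that
$$
\inf_t\lambda_r(F(t))=\inf_t\max\{1-\sigma(t),\ \nu(t)-1\}.
$$
Given $t$, change its phase so that $z_+(t)z_-(t)\ge0$. Then $\nu(\operatorname{Re}t)\le\nu(t)$ and
$$
|z_+(\operatorname{Re}t)|=\tfrac12\big|z_+(t)+\overline{z_-(t)}\big|\ge\sigma(t).
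$$
Hence $\sigma\le\rho\nu$, with equality at some nonzero real $t$. Minimizing $\max\{1-\rho\nu,\nu-1\}$ over $\nu\ge0$ gives (3.9).

We now reduce from PARTITION. Given positive integers $c_1,\dots,c_d$, with maximum $c$, this problem asks whether some choice of signs gives $\sum_a\pm c_a=0$. Let $t$ be rational linear coordinates on the space of tuples $(\xi_0,\xi_a,\omega_{ab})$, $1\le a<b\le d$ for the $\omega_{ab}$ and $1\le a\le d$ for the $\xi_a$, that satisfy $\sum_{a=1}^dc_a\xi_a=0$. As the forms $\ell$, take
$$
\xi_0,\qquad\xi_a,\qquad\omega_{ab},\qquad\tfrac12\big(\xi_0-\omega_{ab}\pm(\xi_a+\xi_b)\big).
$$
With all sums over positive indices, define
$$
X:=\sum_a5^a\xi_a,\qquad Y:=\xi_0\sum_a25^a+2\sum_{a<b}5^{a+b}\omega_{ab},\qquad C:=\Big(\sum_a5^a\Big)^2,
$$
$$
\eta:=\frac1{cC},\qquad f_1:=\xi_0-\frac{\eta^2}2Y,\qquad f_2:=\eta X.
$$

Suppose a partition exists. Take its signs as the $\xi_a$, with $\xi_0=1$ and $\omega_{ab}=\xi_a\xi_b$. Then $\nu=1$ and $Y=X^2$, so $f_1^2+f_2^2\ge1$. Thus $\rho\geq1$, and (3.9) is nonpositive.

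Suppose no partition exists, and consider a real point with $\nu\le1$. After a change of sign, $\xi_0=1-s$ with $0\le s\le1$. We have $|Y|\le C$ and $\omega_{ab}\ge|\xi_a+\xi_b|-1-s$. Also,
$$
|\xi_a+\xi_b|-1-\xi_a\xi_b=-\min_\pm(1\pm\xi_a)(1\pm\xi_b)\ge-2(1-|\xi_b|).
$$
Consequently,
$$
Y-X^2+sC\ge\sum_b(1-|\xi_b|)\Big(25^b-4\cdot5^b\sum_{a<b}5^a\Big)\ge\sum_b(1-|\xi_b|)\ge\frac1c .
$$
The last inequality holds because rounding the $\xi_b$ to signs changes $\sum_bc_b\xi_b$ from zero to a nonzero integer. It follows that
$$
f_1^2+f_2^2=\xi_0^2+\eta^2(X^2-Y+sY)+\frac{\eta^4Y^2}4\le1-s+\eta^2\Big(2sC-\frac1c\Big)+\frac{\eta^4C^2}4\le1-\frac{\eta^2}{2c}.
$$
So (3.9), which equals $(1-\rho^2)/(1+\rho)^2$, is at least $\eta^2/(8c)$. This gap has polynomial bit size. $\square$

**Remark 3.9.** Problem (1.1) is NP-hard too. Take $H=I_d\oplus[0]$ with the constraints $v_a^2=v_1^2$ for $2\le a\le d$ and $(\sum_{a\le d}c_av_a)^2=0$. The supremum is $1$ if a partition exists and $0$ otherwise.

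## 4 Applications: Rayleigh quotients with symmetric constraints

In this section we are in the symmetric case, so $\alpha=\lambda_2(H)$ and $\beta=\lambda_1(H)$.

### 4.1 Computing the bound

Here $B_\gamma(P)=\overline{A_\gamma(P)}$, and a single inequality of order $n$ remains.

**Theorem 4.1.** *Let $\lambda_2(H)<\lambda_1(H)$. The bound (1.3) is the infimum of the levels $\gamma\in(\lambda_2(H),\lambda_1(H))$ at which*
$$
\sum_{j,l=0}^kP_{jl}\,\overline{S_l}\,(\overline H-\gamma I)^{-1}S_j\succeq H-\gamma I,\qquad P\succeq0, \tag{4.1}
$$
*is solvable. It equals $\lambda_1(H)$ if there is no such level. For rational data it can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Apply Theorems 3.4 and 3.7. $\square$

If $\lambda_2(H)=\lambda_1(H)$, the bound is simply $\lambda_1(H)$. Under the simplicity hypothesis recalled after (1.3), the algorithm computes the value of (1.1) itself. The characterization (4.1) applies in particular to the matrices in the backward error bounds of [12, Section 4].

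A further consequence concerns zeros of polynomials.

**Corollary 4.2.** *Let $J=\operatorname{diag}(1,-I_{n-1})$ and $q_j(z)=\begin{bmatrix}1\\z\end{bmatrix}^TS_j\begin{bmatrix}1\\z\end{bmatrix}$. Some linear combination of $q_0,\dots,q_k$ has no zero in the closed unit ball of $\mathbb C^{n-1}$ if and only if*
$$
\sum_{j,l}P_{jl}\overline{S_l}JS_j\succ J\qquad\text{for some }P\succeq0.
$$

*Proof.* Take $H=J$. The polynomial $\sum_jt_jq_j$ has no zero in the ball exactly when $m(J,S(t))<0$. By (1.2), such a $t$ exists exactly when $\widehat\lambda<0$. By Theorem 4.1, this means that (4.1) is solvable for some $\gamma\in(-1,0)$. By (3.1) and continuity, that is equivalent to solvability of the strict inequality at $\gamma=0$. $\square$

### 4.2 Matrix-valued parameters

For $C_0,\dots,C_k\in\mathbb C^{q,p}$, define
$$
\mathcal F(C):=\begin{bmatrix}I_p\otimes H&\sum_jC_j^*\otimes\overline{S_j}\\ \sum_jC_j\otimes S_j&I_q\otimes\overline H\end{bmatrix}.
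$$
If $v$ is feasible in (1.1), the Rayleigh quotient of $\mathcal F(C)$ equals $v^*Hv$ on the $(p+q)$-dimensional space of vectors $(\xi\otimes v,\zeta\otimes\overline v)$. So $\lambda_{p+q}(\mathcal F(C))$ is an upper bound for (1.1). The case $p=q=1$ gives (1.3), and we show that the other cases give nothing better. The use of anticommuting matrices in the proof is borrowed from Tsirelson [15].

**Theorem 4.3.** *For all $p,q\ge1$ and $C_0,\dots,C_k\in\mathbb C^{q,p}$, there is $t\in\mathbb C^{k+1}$ with*
$$
\psi(t)\le\lambda_{p+q}(\mathcal F(C))\qquad\text{and}\qquad\|t\|\le\kappa:=\max_{\|u\|=1}\Big\|\sum_ju_jC_j\Big\| .
$$

*Proof.* Put $\ell:=\lambda_{p+q}(\mathcal F(C))$. Interlacing with the larger diagonal block gives $\ell\ge\lambda_2(H)$. If $\ell\ge\lambda_1(H)$, take $t=0$. Otherwise, by compactness, it suffices to fix $\gamma\in(\ell,\lambda_1(H))$ and find $t$ with $\psi(t)\le\gamma$ and $\|t\|\le\kappa$.

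We may assume that the $S_j$ span the symmetric matrices. Indeed, append $\varepsilon$ times a basis, with zero matrices as the corresponding $C_j$, and let $\varepsilon\to0$ as in the proof of Theorem 3.4.

Put $J:=H-\gamma I$. With $u_2=\overline{u_1}$, the matrix (3.7) is symmetric, so $\{\psi\le\gamma\}$ is nonempty. Choose $t$ of least norm in this set, put $S:=S(t)$, and apply Lemma 3.3. Let $v_1,\dots,v_{2r}$ be the vectors
$$
\frac{x_a+\overline{y_a}}2,\qquad\frac{x_a-\overline{y_a}}{2i},\qquad a=1,\dots,r.
$$
They are not all zero. By (3.2) and the symmetry of the $S_j$,
$$
Sv_b=\overline J\,\overline{v_b},\qquad\sum_bv_b^TS_jv_b=\mu\overline{t_j}. \tag{4.2}
$$
Thus $v_a^TSv_b=\overline{v_a^*Jv_b}$. The Hermitian matrix $[v_a^*Jv_b]$ is therefore real symmetric, and its trace is $\mu\|t\|^2$.

We have $\mu>0$. Otherwise (4.2) and the spanning assumption would give $\sum_bv_bv_b^T=0$. Multiplying on the right by $S$ would give $\sum_bv_bv_b^*J=0$, which is false.

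Choose Hermitian matrices $\Gamma_1,\dots,\Gamma_{2r}$ of some order $N$ with $\Gamma_a\Gamma_b+\Gamma_b\Gamma_a=2\delta_{ab}I$. For any symmetric matrix $[g_{ab}]$, we have $\sum_{a,b}g_{ab}\Gamma_a\Gamma_b=(\sum_ag_{aa})I$. Hence $U:=\sum_av_a\otimes\Gamma_a$ and $V:=\sum_a\overline{v_a}\otimes\Gamma_a$ satisfy
$$
U^*(J\otimes I)U=V^*(\overline J\otimes I)V=\mu\|t\|^2I,\qquad V^*(S_j\otimes I)U=\mu\overline{t_j}I .
$$
With $W:=\operatorname{diag}(I_p\otimes U,\ I_q\otimes V)$ and $D:=\sum_j\overline{t_j}C_j$, this gives
$$
W^*\big((\mathcal F(C)-\gamma I)\otimes I_N\big)W=\mu\begin{bmatrix}\|t\|^2I_p&D^*\\ D&\|t\|^2I_q\end{bmatrix}\otimes I_N .
$$
Now $\|D\|\le\kappa\|t\|$. If $\|t\|>\kappa$, the right side is positive definite of order $(p+q)N$. Then $\mathcal F(C)-\gamma I$ has at least $p+q$ positive eigenvalues, contradicting $\ell<\gamma$. $\square$

**Remark 4.4.** One natural way to handle several constraints is to repeat the doubling in (1.2). Start from $K=H$, and at step $j$ replace $K$ by
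$$
\begin{bmatrix}K&t_j\overline D\\ t_jD&\overline K\end{bmatrix},\qquad t_j\in\mathbb R.
$$
Here $D$ is block diagonal, with $S_j$ where $K$ has $H$ and $\overline{S_j}$ where $K$ has $\overline H$. Up to a permutation, the final matrix is some $\mathcal F(C)$ with $p=q=2^k$. By Theorem 4.3, its $2^{k+1}$th largest eigenvalue is never below the bound (1.3).

## 5 Examples

Both examples are computed exactly.

**Example 5.1** (both inequalities are needed without symmetry). Let $H_1=H_2=\operatorname{diag}(1,-1)$, $\gamma=0$, and
$$
M_0=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad M_1=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
$$
Then $A_0(\operatorname{diag}(1,3))=0$, so the first inequality alone is solvable. However, the diagonal entries of $B_0(P)$ are $P_{00}-P_{11}-1$ and $1-4P_{00}$. These cannot both be nonnegative when $P\succeq0$. Hence $\psi(t)>0$ for all $t$.

**Example 5.2** (a certified value of the bound). Let
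$$
H=\operatorname{diag}(1,0,0),\qquad S_0=\operatorname{diag}(1,-1,0),\qquad S_1=e_1e_2^T+e_2e_1^T.
$$
For $0<\gamma<1$, the first two diagonal entries of $A_\gamma(P)$ sum to
$$
(2\gamma-1)\Big(1+\frac{\operatorname{tr}P}{\gamma(1-\gamma)}\Big).
$$
So (4.1) has no solution for $\gamma<1/2$. For $\gamma\ge1/2$, the matrix $P=\operatorname{diag}((1-\gamma)^2,0)$ gives $A_\gamma(P)=\operatorname{diag}(0,\,2-1/\gamma,\,\gamma)\succeq0$. Thus $\widehat\lambda=1/2$.

The constraints force $v_1=v_2=0$, so $m(H,S_0,S_1)=0$. The semidefinite program is exact for the bound (1.3), but that bound can exceed (1.1). By Theorem 4.3, matrix-valued parameters do not reduce this gap.

## 6 Conclusion

Minimizing the second largest eigenvalue over a complex linear space of off-diagonal blocks is a convex problem in the variable $tt^*$ at each nontrivial level, and the rank constraint can be dropped without loss. For rational data, the bound of Prajapati and Sharma is therefore computable to any accuracy in polynomial time, for any number of constraints. Matrix-valued parameters do not improve this bound, and the corresponding minimization of any later fixed eigenvalue is NP-hard.
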